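# A Curve That Invertible Maps Cannot Compress: Sharp Worst-Case Limits of POD in Nonlinear Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

OPINE and related methods reduce a state in $\mathbb R^N$ by an invertible change of coordinates followed by a linear projection. They can improve greatly on proper orthogonal decomposition (POD), which suggests that an expressive enough map could match any autoencoder. We show that, in worst-case error, such a map may gain essentially nothing over linear projection. For every $N\ge3$, we construct a continuous arc that an autoencoder with one latent variable reconstructs exactly. On this arc, at every rank $r\le N-2$, every homeomorphism followed by a projection has at least $1-\varepsilon$ times the error of the best linear projection, even with an arbitrary continuous decoder. The linear errors can be prescribed up to the same factor. The lower bound also holds for a smooth curve with arbitrarily small noise, and for networks of width $N$ with monotone activations, whereas one padded coordinate removes it. We also show that, when $N$ exceeds the rank by a logarithmic factor, invertibility multiplies the error of a Lipschitz autoencoder by at most a constant times its condition number, and that this order is attained at rank one. The lower bounds do not extend to mean squared error.

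## 1 Introduction

Nonlinear model reduction looks for a few coordinates that describe a set of states with high linear rank. An autoencoder may use any continuous function for this purpose. OPINE (Ouyang et al., 2026) uses only functions of a special form: it applies an invertible map of the state space and keeps the leading POD coefficients of the result. This restriction provides ordered coordinates and a decoder tied to the encoder.

The experiments of Ouyang et al. show large gains over POD, and their paper expects the greatest benefit when the states lie near a low-dimensional curved set. Where OPINE trails an autoencoder, the cause could be the architecture, the training, or invertibility itself. Only the last is beyond repair. We isolate it by allowing every homeomorphism and every projection, and by asking for the smallest possible error on the worst state.

The answer is that invertibility can forfeit the entire nonlinear gain, even for a one-parameter family of states. An invertible map cannot pull linked sets apart, so their projections must overlap. We arrange many tiny linked Cantor sets so that the overlaps act together as a sphere of high dimension. An autoencoder sees a totally disconnected set, through which one can thread a curve. An invertible map followed by a projection sees the sphere. We contribute:

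- **Sharp lower bound:** an arc on which invertible maps improve the worst-case linear error by at most a factor $1-\varepsilon$, simultaneously at all ranks $r\le N-2$ (Section 4.1).
- **Scope of the obstruction:** versions for a smooth curve with small noise, for narrow networks, and against autoencoders whose Lipschitz constants do not depend on $N$ (Sections 4.2 and 4.3).
- **Price of invertibility:** in high ambient dimension, an upper bound on the loss that is linear in the condition number of the autoencoder, with a matching example at rank one (Section 4.4).

## 2 Related Work

We draw on the approximation theory of autoencoders, on topological limits of networks, and on wild embeddings.

**Autoencoders and nonlinear widths.** The best worst-case error of an autoencoder is the manifold width of DeVore et al. (1989), who bounded it below using the Borsuk–Ulam theorem. Batson et al. (2021) and Kvalheim & Sontag (2024) study obstructions that come from the topology of the data. Such bounds apply to all autoencoders and vanish on an arc. Cohen et al. (2022) build Lipschitz autoencoders from random projections and Kirszbraun's theorem, and Mahabadi et al. (2018) use that theorem to extend bi-Lipschitz maps. Our upper bound in Section 4.4 adapts these two arguments.

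**Invertible and narrow networks.** Besides OPINE, manifold flows (Brehmer & Cranmer, 2020) and invertible autoencoders (Botteghi et al., 2026) truncate the output of an invertible map. Puthawala et al. (2022) show that a knot in $\mathbb R^3$ obstructs flow-based decoders, and that smooth embeddings of $\mathbb R^m$ present no such obstruction on compact sets when $N\ge3m+1$. Networks that never widen are not universal approximators (Johnson, 2019; Dupont et al., 2019) and cannot linearly separate linked classes (Ren & Lim, 2026). Extra coordinates are the known remedy (Hanin & Sellke, 2017; Zhang et al., 2020). These results identify maps or sets that a model cannot represent. We determine the size of the unavoidable error, on a curve, at all ranks up to $N-2$.

**Wild Cantor sets.** Antoine (1921) and Blankinship (1951) constructed Cantor sets whose complements are not simply connected. No homeomorphism moves such a set into a hyperplane, so the failure of *exact* flattening is classical. Closest to our question is Frolkina (2020), who shows that all orthogonal projections of Antoine's necklace in $\mathbb R^3$ are connected and relates wildness to the dimension of projections. Our necklaces use the doubling idea of Bing (1952) and Daverman & Edwards (1987). The step that is new, to our knowledge, is Proposition 10: a totally disconnected set can force nearly the same error as a round $r$-sphere for any $r\le N-2$. Its proof uses a Lusternik–Schnirelmann covering argument, in the spirit of the width bounds of Gromov (1983).

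## 3 Method

Section 3.1 defines the errors that we compare. Sections 3.2 and 3.3 outline the construction, which Appendix A analyzes in full.

### 3.1 Representation

An *autoencoder* of rank $r$ is a pair of continuous maps $\eta:\mathbb R^N\to\mathbb R^r$ and $\psi:\mathbb R^r\to\mathbb R^N$. Its *error* on a compact set $X$ is
$$\max_{x\in X}|x-\psi(\eta(x))|,$$
in the Euclidean norm. We call $\eta$ a *flow encoder* if it consists of the first $r$ coordinates of a homeomorphism of $\mathbb R^N$.

We compare three infima of the error:

- $E_r^{\rm AE}(X)$, over all autoencoders;
- $E_r^{\rm inv}(X)$, over flow encoders with arbitrary continuous decoders;
- $E_r^{\rm lin}(X)$, over orthogonal projections onto affine $r$-planes.

The last is the affine Kolmogorov width, the worst-case counterpart of the POD error. Clearly
$$E_r^{\rm AE}(X)\le E_r^{\rm inv}(X)\le E_r^{\rm lin}(X). \tag{1}$$

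The OPINE coordinates $Q_r^\top(f_\theta(x)-\mu_z)$ form a flow encoder, as one sees by completing $Q_r$ to an orthogonal matrix. A lower bound on $E_r^{\rm inv}$ therefore holds for every invertible architecture, every training scheme, and every prefix of a larger model.

### 3.2 Necklaces

A *tube* is a continuous function $\Phi:\mathbb R^k\to\mathbb C$ whose *core* $[\Phi]=\{|\Phi|\le1\}$ is compact. Along any loop outside the core, $\Phi$ has a winding number.

To split a tube, write $4\Phi=u+iv$, choose a continuous cutting function $s:\mathbb R^k\to[-2,2]$, and set $\Phi_\pm=P_\pm(u,v,s)$, where
$$P_+=4(u^2-s-1+iv),\qquad P_-=4(v^2+s-1+iu). \tag{2}$$
The zero sets of $P_+$ and $P_-$ in $\mathbb R^3$ are two parabolas hooked through each other. The new cores are disjoint, but a disc that had to meet the old core must still meet one of them. Repeated splitting leaves a totally disconnected set, which we call a *necklace* of $\Phi$.

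### 3.3 From Necklaces to Spheres

A flow encoder discards at least one coordinate. If a loop shares no code with a necklace, it can slide away from the necklace along that coordinate and then contract. Its winding number must therefore be zero.

We use this fact for many angles at once. The torus $\mathbb T^{k-1}$ embeds in $\mathbb R^k$, and we build one necklace for each of its $k-1$ angles. We then place small copies of this configuration densely along an $r$-sphere. The sphere can be covered by $r+1$ families of small disjoint patches. An accurate model would let us unwind one angle over each family, and Brouwer's theorem forbids this when $r+1\le k-1$.

## 4 Results

We address four questions: how much an invertible map can be guaranteed to gain over linear projection (**Q1**; Section 4.1); whether the obstruction requires a wild curve (**Q2**; Section 4.2); whether it fades on finer grids (**Q3**; Section 4.3); and how large the loss can be relative to a stable autoencoder (**Q4**; Section 4.4). The proofs are in Appendix B.

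### 4.1 An Arc with Prescribed Linear Errors

An *arc* is a homeomorphic image of $[0,1]$. Fix $N\ge3$, numbers $\sigma_1\ge\dots\ge\sigma_N>0$, and $\varepsilon\in(0,1)$. Let $\mathcal E=\{x:\sum_j x_j^2/\sigma_j^2\le1\}$.

**Theorem 1 (No gain over linear projection).** *The interior of $\mathcal E$ contains an arc $X$ on which a rank-one autoencoder has error zero, whereas*
$$(1-\varepsilon)\,\sigma_{r+1}\le E_r^{\rm inv}(X)\le E_r^{\rm lin}(X)\le\sigma_{r+1}\qquad(1\le r\le N-2), \tag{3}$$
$$E_{N-1}^{\rm inv}(X)\ge(1-\varepsilon)\,\sigma_N/3. \tag{4}$$

By (1), no example can be worse than (3), apart from the factor $1-\varepsilon$ (Q1). If all $\sigma_j=1$, the arc lies in the unit ball, where returning the origin has error at most $1$. Keeping $N-2$ transformed coordinates is then hardly better than keeping none.

### 4.2 Smooth Curves and Narrow Networks

The arc of Theorem 1 is wild. This is necessary, because a diffeomorphism straightens any smooth arc (Hirsch, 1976, Ch. 8). With noise, however, a smooth curve suffices (Q2).

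**Corollary 2 (Smooth curve with noise).** *For every $\delta_0>0$ there are a smoothly embedded arc $Y$ and $\delta\in(0,\delta_0]$ such that the closed $\delta$-neighborhood $X'$ of $Y$ satisfies (3) and (4), and $E_1^{\rm AE}(X')\le\delta_0$.*

The obstruction comes from keeping the dimension at $N$. The next statement combines Theorem 1 with standard arguments. Its last part is the trick of Klee (1955).

**Corollary 3 (One extra coordinate).** *Let $X$ be the arc of Theorem 1.*

1. *The lower bounds (3) and (4) hold for every feedforward encoder of any depth with hidden widths at most $N$ and continuous nondecreasing activations, with any continuous decoder.*
2. *ReLU encoders of width $N+1$, with a continuous decoder, achieve arbitrarily small error at rank one.*
3. *Two additive coupling layers on $\mathbb R^{N+1}$, with continuous conditioners, map $X\times\{0\}$ into a line.*

### 4.3 Independence of the Resolution

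The autoencoder of Theorem 1 is only continuous. If the rank is bounded and a small error is allowed, it can be made Lipschitz uniformly in $N$ (Q3).

**Theorem 4 (A gap at every resolution).** *For every $D\ge1$ and $\varepsilon\in(0,1)$ there is a number $L$ with the following property. For every $N\ge D+2$, the unit ball of $\mathbb R^N$ contains a compact set $X$ with $E_r^{\rm inv}(X)\ge1-\varepsilon$ for all $1\le r\le D$, on which a rank-one autoencoder with $L$-Lipschitz encoder and decoder has error at most $\varepsilon$.*

Thus no condition of the form $N\gg D$ makes invertibility harmless by itself.

### 4.4 The Price of Invertibility

The *condition number* of an autoencoder is $\operatorname{Lip}(\eta)\operatorname{Lip}(\psi)$. It controls the loss (Q4).

**Theorem 5 (Linear dependence on the condition number).** *There is an absolute constant $c$ such that the following hold.*

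1. *Suppose a rank-$r$ autoencoder has condition number at most $L$ and error at most $\delta$ on $X$, where $L\ge1$ and $\delta>0$. If $N\ge c\,r\log(2+L\operatorname{diam}(X)/\delta)$, then $E_r^{\rm inv}(X)\le224L\delta$. The bound is achieved by an orthogonal matrix, two additive coupling layers, a coordinate projection, and the inverse map.*
2. *For all $N\ge3$ and $L\ge36$ there is a compact $X\subset\mathbb R^N$ of diameter at most $3$ on which a rank-one autoencoder has condition number at most $L$ and error at most $\delta=24/L$, whereas $E_1^{\rm inv}(X)\ge L\delta/60$.*

## 5 Conclusion

The worst-case error of a projection in invertible coordinates lies between that of an autoencoder and that of a linear projection. We have shown that it can lie arbitrarily close to the linear end at all ranks up to $N-2$, on data that one latent variable describes exactly. Deeper invertible maps, better subspace updates, and untied decoders cannot change this, but on our example one padded coordinate does. In high ambient dimension, a large loss occurs only relative to an ill-conditioned autoencoder.

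**Limitations and future work.** Our sets are constructed, and we do not claim that turbulent attractors resemble them. We have not determined the best constant at rank $N-1$. The coupling layers in our upper bounds need not be local.

The lower bounds concern the worst state, so they do not contradict the mean squared errors reported for OPINE. Indeed, for unrestricted maps no positive mean-square bound exists. Given a distribution supported inside a ball $B$ centered at the origin, choose finitely many tiny disjoint closed balls that carry almost all its mass. A homeomorphism supported in $B$ takes them to balls centered on one axis. Projection onto that axis maps each of these balls, and $B$, into itself, so the error is tiny on most states and bounded on the rest. On our examples, failures can thus be made rare, but they cannot be made small. How rare they can be at a given condition number remains open.

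## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## Reproducibility Statement

No result depends on computation. The appendices contain the proofs and state the cited results that they use.

## Appendix A: Analysis of the Construction

Lemmas 6 and 7 build the necklaces. Lemma 8 is the only step that uses invertibility. Together with the fixed-point argument of Lemma 9, they give the lower bounds in Propositions 10 and 11.

Besides standard properties of the Brouwer degree and Tietze's extension theorem, we use three facts:

- A zero-free continuous complex function on a locally path-connected space has a continuous logarithm if its winding number along every loop is zero.
- A finite union of compact totally disconnected subsets of $\mathbb R^N$ is totally disconnected (Hurewicz & Wallman, 1941, Ch. II).
- For $N\ge2$, every compact totally disconnected subset of $\mathbb R^N$ lies on an arc (Antoine, 1921; see Frolkina, 2020, Sec. 3).

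**Notation.** All maps are continuous. We write $\mathbb D$ for the closed unit disc, $\tau=(\tau_1,\dots,\tau_n)$ with $|\tau_j|=1$ for a point of the torus $\mathbb T^n\subset\mathbb C^n$, and $e_j$ for the coordinate vectors. We identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$ in $\mathbb R^N$.

**Lemma 6 (Two hooks).** *Let $g=(u,v,s):\mathbb D\to\mathbb R^2\times[-3,3]$ avoid the zeros of $P_+$ and $P_-$. If $w=u+iv$ satisfies $|w|>3$ on $\partial\mathbb D$, then $w$ has winding number zero along $\partial\mathbb D$.*

*Proof.* By uniform approximation we may assume that $g$ is smooth, with the bound on $s$ relaxed to $|s|\le4$. Define open subsets of the interior of $\mathbb D$ by
$$\Omega_+=\{s>u^2-1\},\qquad \Omega_-=\{s<1-v^2\},\qquad \Omega_0=\Omega_+\cap\Omega_-.$$

*Each hook separately.* On $\overline{\Omega}_+$ we have $|u|\le\sqrt5<3$. At a point of $\partial\Omega_+$, either $s=u^2-1$ or $|w|>3$, and in both cases $v\ne0$. Hence $\deg(w,\Omega_+,t)$ is the same for all real $t$. It vanishes at $t=3$, so $\deg(w,\Omega_+,0)=0$. Symmetrically, $u\neq0$ on $\partial\Omega_-$ and $\deg(w,\Omega_-,0)=0$.

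*The overlap.* Choose $b>0$ with $|v|>b$ on $\partial\Omega_+$ and $|u|>b$ on $\partial\Omega_-$. Let $\chi$ be smooth, supported in $[-b,b]$, and of integral one. Put $\alpha=\chi(u)\,du$ on $\Omega_-$ and $\beta=\chi(v)\,dv$ on $\Omega_+$. Extended by zero, these are smooth, closed, compactly supported forms on $\mathbb R^2$. Since $w(\partial\Omega_0)$ avoids the square $[-b,b]^2$, the integral formula for the degree gives
$$\deg(w,\Omega_0,0)=\int_{\Omega_0}\chi(u)\chi(v)\,du\wedge dv=\int_{\mathbb R^2}\alpha\wedge\beta.$$
The form $\alpha$ is exact on the plane, so the last integral vanishes by Stokes' theorem.

*Summation.* Every zero of $w$ has $s>-1$ or $s<1$, and so lies in $\Omega_+\cup\Omega_-$. No zero lies on $\partial\Omega_\pm$. The winding number therefore equals $\deg(w,\Omega_+,0)+\deg(w,\Omega_-,0)-\deg(w,\Omega_0,0)=0$. ∎

**Lemma 7 (Necklace).** *For every tube $\Phi$ on $\mathbb R^k$ there is a compact totally disconnected set $C\subset[\Phi]$ with the following property. If a loop outside $[\Phi]$ is null-homotopic in $\mathbb R^k\setminus C$, then $\Phi$ has winding number zero along it.*

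*Proof.* Say that $h:\mathbb D\to\mathbb R^k$ *crosses* $\Phi$ if there is a loop in $\mathbb D$ along which $|\Phi\circ h|>1$ and $\Phi\circ h$ has nonzero winding number. In that case $\Phi\circ h$ has a zero, so $h(\mathbb D)$ meets $[\Phi]$. Define $\Phi_\pm$ by (2).

*The new cores.* The sets $V_\pm=\{|P_\pm|\le2\}\subset\mathbb R^3$ are disjoint. Indeed, a common point would have $|u|,|v|\le\frac12$, and hence
$$\operatorname{Re}(P_++P_-)=4(u^2+v^2-2)\le-6,$$
whereas $|P_++P_-|\le4$. A point of $V_\pm$ with $|s|\le2$ has $u^2+v^2\le\frac72+\frac14<16$. Consequently $\Phi_\pm$ are tubes with disjoint cores, and
$$[\Phi_+]\subset[\Phi]\cap\{s\ge-\tfrac54\},\qquad[\Phi_-]\subset[\Phi]\cap\{s\le\tfrac54\}. \tag{5}$$

*A disc that crosses $\Phi$ crosses $\Phi_+$ or $\Phi_-$.* Suppose that $h$ crosses neither. Let $g=(u,v,s)\circ h$ and $D_\pm=g^{-1}(V_\pm)$.

The function $P_+\circ g$ has a continuous argument on the relatively open set where its modulus exceeds $1$. Restrict this argument to the closed set where the modulus equals $2$, and extend it to a function $\vartheta:D_+\to\mathbb R$. On $D_+$, keep $u$ and change $v,s$ so that $P_+(u,v,s)=2\exp(i\vartheta)$. This determines $v,s$ continuously, leaves $g$ unchanged on the relative boundary of $D_+$, and changes $s$ by at most $1$. The new values lie in $V_+$ and have $|P_+|=2$, so they are zeros of neither polynomial. Make the symmetric change on the disjoint set $D_-$.

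The resulting map $\tilde g:\mathbb D\to\mathbb R^2\times[-3,3]$ avoids the zeros of $P_\pm$. It agrees with $g$ wherever $|\Phi\circ h|>1$, since $|u+iv|>4$ there. Any loop in that region extends to a map $\mathbb D\to\mathbb D$. Lemma 6, applied to the composition of this map with $\tilde g$, shows that $\Phi\circ h$ has winding number zero along the loop. Thus $h$ does not cross $\Phi$.

*Iteration.* Suppose a core lies in a box whose $j$th side is $[m-\ell,m+\ell]$. Take for $s$ the function $4(x_j-m)/\ell$, clipped to $[-2,2]$. By (5), each new core lies in a sub-box whose $j$th side is $21/32$ times as long.

Split all tubes repeatedly, cycling through the coordinates. Each generation consists of finitely many disjoint compact cores. Their unions decrease and their diameters tend to zero, so the intersection $C$ of these unions is compact and totally disconnected. A disc that crosses $\Phi$ crosses a tube of every generation, and therefore meets $C$ by compactness. In particular, a loop outside $[\Phi]$ with nonzero winding number bounds no disc that avoids $C$. ∎

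**Lemma 8 (Sliding).** *Let $\eta$ be a flow encoder of rank $r<N$, and let $C\subset\mathbb R^N$ be compact. Every loop in the open set $W(C)=\{x:\eta(x)\notin\eta(C)\}$ is null-homotopic in $\mathbb R^N\setminus C$.*

*Proof.* Work in the coordinates given by the homeomorphism that defines $\eta$. Translating the loop in the last coordinate does not change its codes, so it stays disjoint from $C$. After a long enough translation it lies in a half-space that misses $C$, where it contracts. ∎

**Lemma 9 (Fixed points over a torus).** *Let $B$ be a closed Euclidean ball or a point, let $F:B\times\mathbb T^n\to B$, and let $A=\{(p,\tau):F(p,\tau)=p\}$. Then $A$ has no cover by relatively open sets $A_1,\dots,A_n$ such that $\tau_j$ has a continuous logarithm on $A_j$ for each $j$.*

*Proof.* Shrink such a cover to a cover by compact sets $A_j'\subset A_j$. By Tietze's theorem there are functions $\lambda_j:B\times\mathbb T^n\to\mathbb R$ with $\tau_j=\exp(2\pi i\lambda_j)$ on $A_j'$. For $t\in\mathbb R^n$, put $\tau(t)=(\exp(2\pi it_j))_j$. When $M$ is large, the map
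$$(p,t)\mapsto\Bigl(F(p,\tau(t)),\ \bigl(\lambda_j(p,\tau(t))+\tfrac12\bigr)_{j\le n}\Bigr)$$
sends $B\times[-M,M]^n$ into itself. By Brouwer's theorem it has a fixed point $(p,t)$. Then $(p,\tau(t))$ lies in $A$, and so in some $A_j'$. For this $j$, the number $t_j-\lambda_j(p,\tau(t))$ is an integer and also equals $\frac12$, a contradiction. ∎

To treat all resolutions together, for $N\ge k$ we use the folding map
$$R:\mathbb R^N\to\mathbb R^k,\qquad R(x)=\bigl(x_1,\dots,x_{k-1},|(x_k,\dots,x_N)|\bigr).$$
It is $1$-Lipschitz, fixes the half-space $\{x_k\ge0\}$ of $\mathbb R^k$, and preserves the distance to each point of $\mathbb R^{k-1}$.

**Proposition 10 (A totally disconnected set that acts as a sphere).** *Let $1\le r\le k-2$ and $0<2\delta<\rho$. Let $S$ be the sphere of radius $\rho$ about the origin in $\mathbb R^{r+1}$. There is a compact totally disconnected set $Z\subset\mathbb R^k\cap\{x_k>0\}$, within distance $\delta$ of $S$, such that for every $N\ge k$,*
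$$E_r^{\rm inv}\bigl(R^{-1}(Z)\bigr)\ge\rho-2\delta.$$

*Proof. Construction.* Put $n=k-1$. The torus $\mathbb T^n$ embeds in $\mathbb R^{n+1}$: inductively, place $\mathbb T^{n-1}$ in an open half-space of $\mathbb R^n$ and revolve it about the boundary. Choose an embedding $\iota$ of $\mathbb T^n$ into the open half-ball $H=\{x\in\mathbb R^k:|x|<1,\ x_k>0\}$.

By Tietze's theorem there are tubes $\Phi_1,\dots,\Phi_n$ with $\Phi_j(\iota(\tau))=3\tau_j$ and $\Phi_j=3$ outside $H$. Let $C\subset H$ be the union of their necklaces from Lemma 7. Choose $\kappa\in(0,1]$ such that
$$|\Phi_j(\iota(\tau)+y)-3\tau_j|\le1\qquad\text{for all } j,\ \tau,\ \text{and } |y|\le\kappa. \tag{6}$$
Choose a finite set $\mathcal N\subset S$ whose caps $S_q=\{p\in S:|p-q|<\kappa\delta\}$, $q\in\mathcal N$, cover $S$. Define
$$Z=\bigcup_{q\in\mathcal N}(q+\delta C),\qquad X_q=R^{-1}(q+\delta C),\qquad X=\bigcup_{q\in\mathcal N}X_q=R^{-1}(Z).$$
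Then $Z$ is compact and totally disconnected. Since $q\in\mathbb R^{k-1}$, the compact set $X_q$ lies within $\delta$ of $q$.

*An accurate model gives a zero-free map.* Suppose a flow encoder $\eta$ of rank $r$ and a decoder $\psi$ have error less than $\rho-2\delta$ on $X$. Let $\Pi$ be the orthogonal projection onto $\mathbb R^{r+1}$. Approximate $\Pi\circ\psi$ on $\eta(X)$ by a polynomial map $\mathbb R^r\to\mathbb R^{r+1}$. Its image has measure zero, so after adding a small constant it omits the origin. Composing with $\eta$ gives a map $G:\mathbb R^N\to\mathbb R^{r+1}\setminus\{0\}$ that depends only on $\eta(x)$ and satisfies $|G(x)-\Pi x|<\rho-2\delta$ on $X$.

Let $p\in S_q$, and suppose $\eta(x)=\eta(x')$ for some $x'\in X_q$. Then
$$|G(x)-p|\le|G(x')-\Pi x'|+|\Pi x'-q|+|q-p|<\rho.$$
Since $|p|=\rho$, we conclude that
$$p\in S_q\ \text{ and }\ x\notin W(X_q)\quad\Longrightarrow\quad\langle G(x),p\rangle>0. \tag{7}$$

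*The fixed-point set.* Let $B\subset\mathbb R^{r+1}$ be the ball bounded by $S$. On $B\times\mathbb T^n$ put
$$\xi(p,\tau)=p+\delta\iota(\tau),\qquad F=-\rho\,\frac{G\circ\xi}{|G\circ\xi|},$$
and let $A$ be the set in Lemma 9. At each $(p,\tau)\in A$ we have $p\in S$ and $\langle G(\xi(p,\tau)),p\rangle<0$. By (7), $A\cap(S_q\times\mathbb T^n)$ is contained in
$$O_q=\{(p,\tau)\in S_q\times\mathbb T^n:\xi(p,\tau)\in W(X_q)\},$$
which is an open subset of the manifold $S\times\mathbb T^n$.

*Local logarithms.* Take a loop $(p,\tau)$ in $O_q$. By Lemma 8, its image under $\xi$ is null-homotopic in $\mathbb R^N\setminus X_q$. Apply $x\mapsto(R(x)-q)/\delta$ to the null-homotopy. Since $R$ fixes $\xi(p,\tau)$, the loop $\iota(\tau)+(p-q)/\delta$ is null-homotopic in $\mathbb R^k\setminus C$.

By (6), this loop avoids $[\Phi_j]$, and $\Phi_j$ has the same winding number along it as $\tau_j$. Lemma 7 makes that number zero. Hence every $\tau_j$ has a continuous logarithm on $O_q$.

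*One angle for each family.* Triangulate $S$ finely. For $1\le j\le r+1$, let $U_j$ be the union of the open stars, in the barycentric subdivision, of the barycenters of the $(j-1)$-simplices. These $r+1$ sets cover $S$. The stars within one $U_j$ are disjoint, and if the triangulation is fine enough, each lies in some cap $S_q$.

Choosing a logarithm over each star separately shows that $\tau_j$ has a continuous logarithm on $A_j=A\cap(U_j\times\mathbb T^n)$. There are enough angles for this because $r+1\le n$. With the remaining $A_j$ empty, we contradict Lemma 9. ∎

For the last rank we use a linked sphere and circle in $\mathbb R^N$, $N\ge3$:
$$\Sigma=\{x_2=0,\ |x+e_1|=2\},\qquad\Gamma=\{x_3=\dots=x_N=0,\ |x-e_1|=2\}.$$
Both lie in the ball of radius $3$ about the origin.

**Proposition 11 (A linked pair).** *The distance between $\Sigma$ and $\Gamma$ is $2$. For $0<\delta<\frac14$ there are compact totally disconnected sets $C_1$ within $\delta$ of $\Sigma$ and $C_2$ within $3\delta$ of $\Gamma$ such that $\eta(C_1)\cap\eta(C_2)\ne\emptyset$ for every flow encoder $\eta$ of rank less than $N$. Moreover, $\eta(\Sigma)\cap\eta(\Gamma)\ne\emptyset$.*

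*Proof.* Define
$$\phi_1(x)=|x-x_2e_2+e_1|-2+ix_2,$$
$$\phi_2(x)=|(x_1-1,x_2)|-2+i\bigl(|(x_3,\dots,x_N)|-2\delta\bigr).$$
The function $\phi_1$ is $1$-Lipschitz, and $|\phi_1|$ is the distance to $\Sigma$. At the point of $\Gamma$ with $x_1-1+ix_2=2\tau_1$, it equals $2\tau_1$. This proves the first claim.

The tubes $\Phi_j=2\phi_j/\delta$ have cores in the stated neighborhoods. Let $C_j$ be their necklaces. Define $\zeta:\mathbb T^2\to\mathbb R^3\subset\mathbb R^N$ by
$$x_1-1+ix_2=(2+\delta\operatorname{Re}\tau_2)\tau_1,\qquad x_3=\delta(2+\operatorname{Im}\tau_2).$$
Then $|\phi_1\circ\zeta-2\tau_1|\le4\delta<1$ and $\Phi_2\circ\zeta=2\tau_2$. Thus $\zeta$ avoids both cores, and $\Phi_j\circ\zeta$ has the same winding numbers as $\tau_j$.

By Lemmas 7 and 8, $\tau_j$ has a continuous logarithm on $\zeta^{-1}(W(C_j))$. If $\eta(C_1)$ and $\eta(C_2)$ were disjoint, these two open sets would cover $\mathbb T^2$. This contradicts Lemma 9 with $B$ a point. The final claim follows by letting $\delta\to0$ and using compactness. ∎

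## Appendix B: Proofs of the Results

**Proof of Theorem 1.** For each $1\le r\le N-2$, apply Proposition 10 with
$$k=N,\qquad\rho=(1-\varepsilon/2)\sigma_{r+1},\qquad\delta=\varepsilon\sigma_N/4.$$
The set $R^{-1}(Z)$ is the union of $Z$ and its mirror image, so it is totally disconnected. The sphere $S$ lies in $(1-\varepsilon/2)\mathcal E$ and the ball of radius $\delta$ lies in $(\varepsilon/4)\mathcal E$, so $R^{-1}(Z)$ lies in the interior of $\mathcal E$. It forces error at least $\rho-2\delta\ge(1-\varepsilon)\sigma_{r+1}$ at rank $r$.

For rank $N-1$, take $C_1\cup C_2$ from Proposition 11 with parameter $\delta'$, and scale it by $\sigma_N/(3+4\delta')$. It then lies in the interior of $\mathcal E$. Two points with the same code force an error of at least half their distance, which gives the bound $(1-2\delta')\sigma_N/(3+4\delta')$. For small $\delta'$ this is at least $(1-\varepsilon)\sigma_N/3$.

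The union of these finitely many sets is compact and totally disconnected. The interior of $\mathcal E$ is homeomorphic to $\mathbb R^N$, so it contains an arc $X=\gamma([0,1])$ through this union. Lower bounds pass to supersets. Projection onto the first $r$ coordinates has error at most $\sigma_{r+1}$ on $\mathcal E$. This proves (3) and (4).

Finally, extend $\gamma^{-1}$ to $\eta:\mathbb R^N\to\mathbb R$ and $\gamma$ to $\psi:\mathbb R\to\mathbb R^N$. This autoencoder is exact on $X$. ∎

**Proof of Corollary 2.** Choose $\delta\in(0,\delta_0]$ so that the closed $2\delta$-neighborhood of $X$ lies in $\mathcal E$ and the autoencoder above has error at most $\delta_0$ on it. Since $N\ge3$, there is a smooth embedding of $[0,1]$ uniformly within $\delta$ of $\gamma$. Let $Y$ be its image. Then $X'$ contains $X$ and lies in the $2\delta$-neighborhood of $X$, which gives all the bounds. ∎

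**Proof of Corollary 3.** For part 1, pad every layer to width $N$ with zero weights. Perturb the weight matrices to make them invertible, and replace each activation $\varphi(t)$ by $\varphi(t)+\lambda t$ with small $\lambda>0$. The result is a flow encoder that approximates the original network uniformly on $X$. For a fixed continuous decoder, the lower bounds pass to the limit.

Part 2 holds because ReLU networks of width $N+1$ approximate every continuous scalar function on a compact subset of $\mathbb R^N$ uniformly (Hanin & Sellke, 2017).

For part 3, let $(\eta,\psi)$ be the exact autoencoder. Apply $(x,t)\mapsto(x,t+\eta(x))$ and then $(x,t)\mapsto(x-\psi(t),t)$. For $x\in X$, this sends $(x,0)$ to $(0,\eta(x))$. ∎

**Proof of Theorem 4.** Apply Proposition 10 with $r=D$, $k=D+2$, $\rho=1-\varepsilon/4$, and $\delta=\varepsilon/4$. The set $Z$ does not depend on $N$. The set $X=R^{-1}(Z)$ lies in the unit ball and has $E_D^{\rm inv}(X)\ge1-\varepsilon$. The same bound holds at smaller ranks, since a decoder may ignore coordinates.

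Partition $Z$ into nonempty compact sets $Z_1,\dots,Z_m$ of diameter at most $\varepsilon/4$. Each $R^{-1}(Z_j)$ has diameter at most $\varepsilon/4+2\delta<\varepsilon$. Take a Lipschitz function $\lambda:\mathbb R^k\to\mathbb R$ equal to $j$ on $Z_j$, and a piecewise linear Lipschitz map $\psi:\mathbb R\to\mathbb R^k$ with $\psi(j)\in Z_j$. The autoencoder $(\lambda\circ R,\psi)$ has error at most $\varepsilon$, and its Lipschitz constants are bounded independently of $N$. ∎

**Proof of Theorem 5.** *A net.* Rescale the latent space so that $\eta$ is $1$-Lipschitz and $\psi$ is $L$-Lipschitz. Let $\mathcal N$ be a maximal $4\delta$-separated subset of $X$. For distinct $x,y\in\mathcal N$, we have $|x-y|\le L|\eta(x)-\eta(y)|+2\delta$, and hence
$$|x-y|\le2L\,|\eta(x)-\eta(y)|. \tag{8}$$
The codes of the net are thus $2\delta/L$-separated. Comparing volumes gives $|\mathcal N|\le(1+L\operatorname{diam}(X)/\delta)^r$.

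Write $x=(a,b)\in\mathbb R^r\times\mathbb R^{N-r}$ in a uniformly random orthonormal basis. For a fixed unit vector, the mean of $|a|$ is at most $\sqrt{r/N}$, which is at most $\frac12$ when $c$ is large. Concentration on the sphere bounds the probability of $|a|>\sqrt3/2$ by $2\exp(-c'N)$, with $c'>0$ absolute. For large enough $c$, a union bound gives a basis in which
$$|x-y|\le2\,|b(x)-b(y)|\qquad(x,y\in\mathcal N). \tag{9}$$

*Two layers.* Kirszbraun's theorem extends a Lipschitz map from a subset of one Euclidean space into another without increasing its constant. By (8) and (9), there are therefore a $4$-Lipschitz map $T:\mathbb R^{N-r}\to\mathbb R^r$ and a $2L$-Lipschitz map $U:\mathbb R^r\to\mathbb R^{N-r}$ such that, on $\mathcal N$,
$$T(b(x))=\eta(x)-a(x),\qquad U(\eta(x))=b(x).$$
Set $z=a+T(b)$ and $f(a,b)=(z,b-U(z))$. Discarding the second block and inverting $f$ gives
$$\hat x=\bigl(z-T(U(z)),\,U(z)\bigr).$$
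The map $x\mapsto\hat x$ fixes $\mathcal N$ and has Lipschitz constant at most $5(1+8L+2L)\le55L$. Its error on $X$ is at most $(55L+1)\cdot4\delta\le224L\delta$. This proves part 1.

*The matching example.* Put $\lambda=6/L\le\frac16$. Let $J$ be the polygonal arc with successive vertices
$$3\lambda e_1,\quad e_1,\quad v_+=e_1+e_2,\quad v_-=-e_1+e_2,\quad-e_1,\quad-3\lambda e_1.$$
Let $X=\lambda\Gamma\cup J\cup\lambda\Sigma$. It has diameter at most $3$, and $J$ meets the two small sets only at its endpoints.

Encode $J$ by arclength, and give each small set the code of its endpoint. The codes lie in $[0,6]$, so they are $L$-Lipschitz on pairs at distance at least $\lambda$. A closer pair lies in one small set, in a small set and its adjoining side, or in equal or adjacent sides. In these cases the codes differ by at most $\sqrt2$ times the distance. Extend the code to an $L$-Lipschitz encoder on $\mathbb R^N$. The arclength parametrization of $J$, extended by constants, is a $1$-Lipschitz decoder. The error is at most $4\lambda=24/L$.

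Now let $\eta$ be a flow encoder of rank one. By Proposition 11 there are $y\in\lambda\Gamma$ and $y'\in\lambda\Sigma$ with $\eta(y)=\eta(y')$. The set $X$ contains three paths:

- from $y$ to $v_+$, within $\{x_1\ge-\lambda\}$;
- from $v_+$ to $v_-$, within $\{x_2=1\}$;
- from $v_-$ to $y'$, within $\{x_1\le\lambda\}$.

Among $y',v_+,v_-$, take a point whose code is the median of the three. By the intermediate value theorem, this code also occurs on the opposite path, which is at distance at least $1-\lambda\ge\frac56$ from that point. Every decoder therefore has error at least $\frac5{12}>\frac25=L\delta/60$. ∎
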